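# Regularization by Conservative Noise in Convex McKean-Vlasov Stochastic Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$-player open-loop games with linear McKean-Vlasov dynamics in $\mathbb R^d$. Each player acts on the drift through constant coefficients, pays a quadratic cost for her own action, and has an arbitrary convex state cost with Lipschitz gradient. Such a game may have no Nash equilibrium, or infinitely many. We add a linear noise that conserves the mean energy, and determine exactly when a large intensity restores existence and uniqueness for all costs: the ergodic averages of the players' control matrices must be proportional. A noise does this for every game if and only if it conserves no other quadratic form, and one Brownian motion suffices in any dimension. With enough discounting, the required intensity does not depend on the horizon, which may be infinite. For linear-quadratic games in this class and large idiosyncratic noise of this kind, we deduce the global solvability of the non-square Riccati system of Miller and Pham. Among idiosyncratic rotation noises without drift, those that make this system solvable for all finite-horizon games with drift control and no cross terms, the coefficients being adapted to a common noise, are exactly the multiplicity-free ones.

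## 1 Introduction

### 1.1 General introduction and motivation

When several planners compete for the control of a large population, the limit model is a McKean-Vlasov, or mean-field-type, game: the dynamics and the costs involve the law of the state. Miller and Pham [16] treat the linear-quadratic (LQ) case in open-loop form. They build a Nash equilibrium from a system of non-square Riccati equations, whose solvability they have to assume. They leave this solvability open on finite and infinite horizons, and state it as a conjecture when the coefficients depend on a common noise [16, Section 3.2].

Some further assumption is needed. Even without noise, convexity of each player's problem gives neither existence nor uniqueness [7, 8]. Global results usually rely on a scalar state [8], commutation or proportionality of the players' coefficients [1, 11], a zero-sum structure [18], or monotonicity [4]. Otherwise one has characterizations by forward-backward systems [19], or approximate equilibria [12].

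Noise is the other known remedy. Nondegenerate noise makes Markovian forward-backward systems with bounded data well posed [5], and common noise restores uniqueness in certain mean field games [6, 10]. Additive noise is not enough here: the game of Section 4 has no equilibrium for any $T\ge1$, however strong that noise is.

We show that a multiplicative noise of large intensity $\kappa$ does restore well-posedness, although it dissipates no energy. The players control the drift through constant coefficients, and each cost is the sum of a quadratic cost of the player's own action and a convex cost of the state. The state costs may be nonlinear, random, law-dependent and path-dependent. They must have Lipschitz gradients, but need not be related to one another. Our results are the following.

- We give a necessary and sufficient condition for the noise to restore existence and uniqueness (Theorem 2.3). Under it, the equilibrium state is within $O(1/\kappa)$ of the optimal state of a single convex control problem. One idiosyncratic Brownian motion can serve for all games, whereas a purely common noise of this kind never can.
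- Consider irreducible rotation noise, no terminal costs, and no mean-field terms in the actions. With $n$ players whose data are bounded, an intensity of order $n^{3/4}$ suffices (Proposition 3.1). This exponent is optimal (Section 4).
- In the LQ case, for large idiosyncratic noise satisfying our condition, the Riccati system of [16] is solvable on finite horizons with common noise, and on the infinite horizon with constant coefficients and enough discounting (Theorem 3.3).
- For idiosyncratic rotation noise without drift, we find the exact condition under which every finite-horizon LQ game of this form is regularized, now with random control coefficients (Theorem 3.4). A case of controlled volatility is also covered (Proposition 3.5).

The use of strong rotation noise to average a linear system goes back to Arnold, Crauel and Wihstutz [2]. Related ideas are vibrational control [15] and the delay of blow-up by transport noise [9]. Our main estimate uses a corrector, as in the perturbed test function method [13]. Summing the players' adjoint processes is an idea found in [11]. The new point is that the noise makes the players' controllability Gramians nearly proportional *in operator norm*, so that their costs need not be averaged at all.

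The rest of this section sets up the game. Section 2 proves the main theorem, Section 3 contains the refinements and the LQ results, and Section 4 works out a planar example.

### 1.2 Problem formulation

Fix a horizon $T\in(0,\infty]$ and a discount rate $\rho\ge0$. We are given two finite families $(W^k)$ and $(W^l)$ of real Brownian motions, all independent. The letter $k$ always refers to the first family and $l$ to the second. Each Brownian motion is declared either *common* or *idiosyncratic*, and $\mathbb F^0$ is the filtration of the common ones. The filtration $\mathbb F$ is generated by all of them and by an independent $\sigma$-field $\mathcal F_0$, which carries a symmetric random sign $\varepsilon$. We write $\bar X=\mathbb E[X\mid\mathcal F^0_T]$.

Mean-field coefficients are written as *pairs* $M=(M',M'')$ of matrices of the same size. A pair acts on random vectors by
$$MX=M'(X-\bar X)+M''\bar X .$$
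An ordinary matrix $M$ is identified with $(M,M)$.

The state takes values in $\mathbb R^d$, starts from $X_0\in L^2(\mathcal F_0)$, and follows
$$dX=\Big(\beta+bX+\sum_{i=1}^nB_i\alpha_i\Big)dt+\sum_l(\gamma_l+\sigma_lX)\,dW^l+\kappa^2AX\,dt+\kappa\sum_kC_kX\,dW^k.\tag{1.1}$$
We call the last two terms *the noise*, and $\kappa$ its intensity.

Let $L^2$ be the space of $\mathbb F$-progressive processes with $\|f\|^2=\mathbb E\int_0^Te^{-\rho t}|f_t|^2dt<\infty$. Player $i$ chooses $\alpha_i\in L^2$ to minimize
$$J^i(\alpha)=\tfrac12\langle\alpha_i,R_i\alpha_i\rangle+F_i(X).\tag{1.2}$$
A profile $\alpha$ is a *Nash equilibrium* if each $\alpha_i$ minimizes $J^i$ when the other processes $\alpha_j$ are held fixed.

### 1.3 Notations and assumptions

Products, transposes and inequalities of pairs are taken componentwise, and $|M|$ is the larger of the two operator norms. For $\mathbb F^0$-adapted pairs, products correspond to composition and transposes to $L^2$-adjoints.

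For a Brownian index $m$, put $M^{[m]}=M$ if $W^m$ is common and $M^{[m]}=(M',M')$ otherwise. If $dX=a\,dt+\sum_mv_m\,dW^m$ and $M$ is constant, then
$$d(MX)=Ma\,dt+\sum_mM^{[m]}v_m\,dW^m.\tag{1.3}$$

Let $\mathcal H=L^2\times L^2(\mathcal F_T)$, with $\|(f,\theta)\|^2=\|f\|^2+e^{-\rho T}\mathbb E|\theta|^2$. The second factor is omitted if $T=\infty$. A state $X$ is identified with $(X,X_T)\in\mathcal H$.

**(H1)** The processes $\beta,\gamma_l$ belong to $L^2$. The pairs $b,\sigma_l$ are bounded and $\mathbb F^0$-progressive. The pairs $B_i,R_i$ are constant, with $R_i$ symmetric positive definite. The matrices $A,C_k$ are constant, and the noise is *conservative*:
$$A+A^\top+\sum_kC_k^\top C_k=0.\tag{1.4}$$

**(H2)** Each $F_i:\mathcal H\to\mathbb R$ is convex and differentiable, and $\nabla F_i$ is $\lambda_i$-Lipschitz for some $\lambda_i>0$.

**(H3)** For some $\delta>0$, $\;b+b^\top+\sum_l\sigma_l^\top\sigma_l\le(\rho-\delta)I$.

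We assume (H3) whenever $T=\infty$; otherwise it is optional. It does not involve $\kappa$. Assumption (H2) covers, for instance, running and terminal costs that are convex functions of $(X_t,\bar X_t)$ with uniformly Lipschitz gradients.

Condition (1.4) says that the noise alone leaves $\mathbb E|X_t|^2$ constant. We speak of a *rotation noise* when the $C_k$ are skew-symmetric. Then $A=C_0+\frac12\sum_kC_k^2$ with a skew-symmetric drift $C_0$, and $|X_t|$ is conserved pathwise.

The *control matrix* of player $i$ and the total strength of the game are
$$S_i=B_iR_i^{-1}B_i^\top,\qquad\Theta=\sum_i|S_i|\lambda_i .$$
We discard the trivial case $\Theta=0$.

Unless stated otherwise, $c$ denotes a constant that depends only on the noise, on $\rho$, on the bounds of $b,\sigma_l$, and on $T$. Under (H3) it depends on $\delta$ instead of $T$. It does not depend on $\kappa$, $n$, $B_i$, $R_i$ or $F_i$.

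We use two standard facts. Lipschitz backward SDEs on a finite horizon are uniquely solvable [17], and the same contraction proof allows conditional expectations in the generator. Also, a convex function $F$ on a Hilbert space with $\lambda$-Lipschitz gradient satisfies the Baillon-Haddad inequality [3]:
$$\langle\nabla F(X)-\nabla F(\tilde X),X-\tilde X\rangle\ge\lambda^{-1}\|\nabla F(X)-\nabla F(\tilde X)\|^2.\tag{1.5}$$

## 2 An averaging principle to find the Nash equilibrium

### 2.1 A verification lemma

Let $X^\circ$ be the uncontrolled state. For $u\in L^2$, let $Lu$ be the solution of (1.1) with $X_0=\beta=\gamma_l=0$ and with $u$ in place of $\sum_iB_i\alpha_i$. Then $X=X^\circ+L\sum_iB_i\alpha_i$.

By (1.4), $\kappa$ disappears from Itô's formula for $e^{-\rho t}\mathbb E|X_t|^2$. Gronwall's lemma, or (H3), then shows that $L:L^2\to\mathcal H$ satisfies $\|L\|\le c$, and that $X^\circ$ is bounded in $\mathcal H$ uniformly in $\kappa$.

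**Lemma 2.1.** *The formula $\alpha_i=-R_i^{-1}B_i^\top L^*\nabla F_i(X)$ is a bijection from the set of solutions $X\in\mathcal H$ of*
$$X+\sum_iLS_iL^*\nabla F_i(X)=X^\circ\tag{2.1}$$
*onto the set of Nash equilibria, and $X$ is the equilibrium state.*

*Proof.* The functional $J^i$ is convex in $\alpha_i$, with gradient $R_i\alpha_i+B_i^\top L^*\nabla F_i(X)$. So a profile is an equilibrium if and only if the formula holds with its own state $X$, and then (2.1) follows. Conversely, if $X$ solves (2.1), the profile given by the formula has state $X^\circ+L\sum_iB_i\alpha_i=X$. ∎

The operator $LS_iL^*$ is the controllability Gramian of player $i$.

### 2.2 The method and the solution

We proceed as follows.

- **Step 1.** We average quadratic forms along the noise.
- **Step 2.** We show that, up to $O(1/\kappa)$, a Gramian depends only on the average of the control matrix.
- **Step 3.** We solve (2.1) when these averages are proportional.
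- **Step 4.** We construct ill-posed games when they are not.
- **Step 5.** We identify the noises that work for every game.

#### 2.2.1 Step 1: average the quadratic forms

For a pair $H$ of $d\times d$ matrices, set
$$\mathcal NH=A^\top H+HA+\sum_kC_k^\top H^{[k]}C_k .$$
This is a generator of Lindblad type [14], and (1.4) reads $\mathcal NI=0$.

For $x=(x',x'')\in\mathbb R^{2d}$, let $\xi^x$ solve
$$d\xi=\kappa^2A\xi\,dt+\kappa\sum_kC_k\xi\,dW^k,\qquad\xi_0=\varepsilon x'+x''.$$
Write $H(x,y)=x'\cdot H'y'+x''\cdot H''y''$. By (1.3), the derivative of $\mathbb E[\xi^x_t\cdot H\xi^y_t]$ is $\kappa^2\mathbb E[\xi^x_t\cdot(\mathcal NH)\xi^y_t]$. Hence
$$\mathbb E[\xi^x_t\cdot H\xi^y_t]=(e^{\kappa^2t\mathcal N}H)(x,y).\tag{2.2}$$

On symmetric pairs, $e^{t\mathcal N}$ therefore preserves the order and fixes $I$, so it is a contraction. The space being finite-dimensional, the limit
$$\mathcal EH=\lim_{t\to\infty}\frac1t\int_0^te^{s\mathcal N}H\,ds$$
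exists. The map $\mathcal E$ is the projection onto the kernel of $\mathcal N$ along its range, and it is an order-preserving contraction. In particular, every symmetric pair $S$ can be written
$$S=\mathcal ES+\mathcal NH,\qquad H\text{ symmetric},\quad|H|\le c|S|.\tag{2.3}$$

A symmetric pair $H$ is *conserved* if $\mathcal NH=0$. The noise is *ergodic* if only the multiples of $I$ are conserved.

#### 2.2.2 Step 2: compare the Gramians

**Lemma 2.2.** *For $\kappa\ge1$ and every constant symmetric pair $S$,*
$$\|L(S-\mathcal ES)L^*\|\le c|S|/\kappa .$$

*Proof.* First let $T<\infty$, and take $h=(f,\theta)\in\mathcal H$. Itô's formula shows that $L^*h=Y$, where $Y_T=\theta$ and
$$-dY=\Big[(\kappa^2A^\top+b^\top-\rho)Y+\kappa\sum_kC_k^\top Z_k+\sum_l\sigma_l^\top Z_l+f\Big]dt-\sum_mZ_m\,dW^m.\tag{2.4}$$
Put $U_k=Z_k-\kappa C_kY$ and $r=(\rho-b^\top)Y-\sum_l\sigma_l^\top Z_l-f$. By (1.4),
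$$dY=\Big[\kappa^2AY-\kappa\sum_kC_k^\top U_k+r\Big]dt+\sum_k(\kappa C_kY+U_k)\,dW^k+\sum_lZ_l\,dW^l.\tag{2.5}$$
For a symmetric pair $H$, (1.3) now gives
$$\begin{aligned}e^{\rho t}\frac d{dt}\big(e^{-\rho t}\mathbb E[Y\cdot HY]\big)=\mathbb E\Big[&\kappa^2\,Y\cdot(\mathcal NH)Y+2\kappa\sum_kU_k\cdot(H^{[k]}C_k-C_kH)Y\\&+\sum_kU_k\cdot H^{[k]}U_k+\sum_lZ_l\cdot H^{[l]}Z_l+(2r-\rho Y)\cdot HY\Big].\end{aligned}\tag{2.6}$$

We use this identity twice. For $H=I$, the terms containing $\kappa$ vanish, and the right side becomes
$$\mathbb E\Big[\sum_k|U_k|^2+\sum_l|Z_l-\sigma_lY|^2+Y\cdot\Big(\rho-b-b^\top-\sum_l\sigma_l^\top\sigma_l\Big)Y-2f\cdot Y\Big].$$
Integrating, and using Gronwall's lemma or (H3), we obtain
$$\mathbb E|Y_0|^2+\|Y\|^2+\|U\|^2+\sum_l\|Z_l\|^2\le c\big(\|Y\|\|f\|+e^{-\rho T}\mathbb E|\theta|^2\big).\tag{2.7}$$
Consequently the left side, and also $\|r\|^2$, are at most $c\|h\|^2$.

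Next take $H$ from (2.3). Integrate (2.6), divide by $\kappa^2$, and polarize in $h$. For $\tilde Y=L^*\tilde h$, the bounds just obtained yield
$$|\langle Y,(S-\mathcal ES)\tilde Y\rangle|\le c|S|\Big(\frac{\|Y\|+\|U\|}{\kappa}+\frac{\|h\|}{\kappa^2}\Big)\|\tilde h\|.\tag{2.8}$$
This proves the lemma for finite $T$.

If $T=\infty$, apply the above to processes $f$ that vanish after some finite time. By (H3) the constants do not depend on that time, so (2.7) and (2.8) extend by density. ∎

#### 2.2.3 Step 3: solve the fixed point problem

Suppose that the $\mathcal ES_i$ are proportional. Write
$$\mathcal ES_i=s_iS,\qquad S\ge0,\quad|S|=1,\quad0\le s_i\le|S_i|.$$
The function $F=\sum_is_iF_i$ is convex, with $\Theta$-Lipschitz gradient. For $z\in\mathcal H$, the strongly convex functional
$$u\longmapsto\tfrac12\|u\|^2+F(z+LS^{1/2}u)\tag{2.9}$$
has a unique critical point $u$. Hence $\mathcal T(z)=z+LS^{1/2}u$ is the unique solution of $X+LSL^*\nabla F(X)=z$.

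Denote by $\Delta$ the increments between two values of $z$, and put $g=\Delta\nabla F(X)$. Since $\Delta u=-S^{1/2}L^*g$, inequality (1.5) gives
$$\|\Delta u\|^2=\langle g,\Delta z-\Delta X\rangle\le\|g\|\|\Delta z\|-\Theta^{-1}\|g\|^2\le\tfrac\Theta4\|\Delta z\|^2 .$$
So $\mathcal T$ is Lipschitz, with constant at most $c(1+\sqrt\Theta)$.

Equation (2.1) is equivalent to
$$X=\mathcal T\big(X^\circ-\mathcal P(X)\big),\qquad\mathcal P(X)=\sum_iL(S_i-\mathcal ES_i)L^*\nabla F_i(X).$$
By Lemma 2.2, $\mathcal P$ has Lipschitz constant at most $c\Theta/\kappa$. When $\kappa\ge c(1+\Theta)^{3/2}$, the right side is therefore a contraction in $X$ of ratio $1/2$. Thus (2.1) has exactly one solution for every right side in $\mathcal H$, and
$$\|\Delta X\|\le c(1+\sqrt\Theta)\,\|\Delta X^\circ\|.\tag{2.10}$$

Let $X^\star=\mathcal T(X^\circ)$ be the optimal state of the control problem (2.9) with $z=X^\circ$. The contraction property gives
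$$\|X-X^\star\|\le c(1+\sqrt\Theta)\|\mathcal P(X^\star)\|\le\frac{c(1+\sqrt\Theta)}\kappa\sum_i|S_i|\,\|\nabla F_i(X^\star)\|.\tag{2.11}$$
By strong convexity, the optimal control satisfies $\|u\|\le c\|\nabla F(X^\circ)\|$. For fixed data, $X^\star$ is thus bounded uniformly in $\kappa$, and the right side of (2.11) is $O(1/\kappa)$.

#### 2.2.4 Step 4: construct ill-posed games

Given $h_1,h_2\in\mathcal H$, consider the $2\times2$ matrix
$$\mathsf M_{ji}=\langle h_j,LS_iL^*h_i\rangle.\tag{2.12}$$
Suppose it has a negative eigenvalue $-1/\mu$. For $a\in\mathbb R^2$, define
$$m_i(X)=\langle h_i,X-X^\circ\rangle+a_i,\qquad F_i=\tfrac\mu2m_i^2\quad(i=1,2),$$
and take $F_i=0$ for $i>2$. These costs satisfy (H2), with $\lambda_i=\mu\|h_i\|^2$ for $i=1,2$.

Equation (2.1) becomes $X-X^\circ=-\mu\sum_im_iLS_iL^*h_i$. Its solutions are in bijection with those of the singular system $(I+\mu\mathsf M)m=a$. So there are infinitely many equilibria for $a=0$, and none for a suitable $a$.

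Now suppose that $q_1=\mathcal ES_1$ and $q_2=\mathcal ES_2$ are linearly independent. The function
$$D(x,y)=q_1(x,x)q_2(y,y)-q_1(x,y)q_2(x,y)$$
vanishes on the diagonal. Its derivative in $y$ at $y=x$, in the direction $w$, is
$$q_1(x,x)q_2(x,w)-q_2(x,x)q_1(x,w).$$
If $D$ were nonnegative, this derivative would vanish. The ratio $q_2(x,x)/q_1(x,x)$ would then be locally constant where defined, contrary to independence. Hence $D(x_1,x_2)<0$ for some $x_1,x_2$.

Fix a $C^1$ function $\varphi$ with compact support in $[0,T)$ and $\int e^{-\rho t}\varphi^2dt=1$. Put
$$h_i=\big((\rho-b^\top)\varphi\,\xi^{x_i}-\dot\varphi\,\xi^{x_i},\ 0\big).$$
These elements are bounded uniformly in $\kappa$. Equation (2.5), with $U_k=Z_l=0$, shows that $L^*h_i=\varphi\,\xi^{x_i}$.

By Lemma 2.2 and (2.2), $\mathsf M_{ji}\to q_i(x_j,x_i)$ as $\kappa\to\infty$. Therefore $\det\mathsf M\to D(x_1,x_2)<0$. For large $\kappa$, the matrix $\mathsf M$ has a negative eigenvalue that stays away from zero. The construction above thus applies with bounded $\lambda_i$.

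#### 2.2.5 Step 5: identify the noises that always work

If the noise is ergodic, every $\mathcal ES_i$ is a multiple of $I$, and Step 3 applies to every game.

*Ergodic noises exist.* Call a rotation noise *irreducible* if the $W^k$ are idiosyncratic, the diffusion matrices $C_k$ are not all zero, and no proper nonzero subspace is invariant under $C_0$ and all the $C_k$.

Let $H$ be conserved by such a noise, and put $D=H''-H'$. Then
$$[H',C_0]+\tfrac12\sum_k[[H',C_k],C_k]=0,\qquad A^\top D+DA=0 .$$
Taking Frobenius products with $H'$ and $D$ gives $[H',C_k]=0$ and $C_kD=0$. The two equations then show that $H'$ and $D$ also commute with $C_0$. Their eigenspaces are invariant, so both matrices are scalar, and $C_kD=0$ forces $D=0$. Hence the noise is ergodic. Since $e^{t\mathcal N}$ preserves the trace of the first component,
$$\mathcal ES=d^{-1}\operatorname{tr}(S')\,I.\tag{2.13}$$

For $d\ge2$, an example with a single Brownian motion is
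$$C_1=e_2e_1^\top-e_1e_2^\top,\qquad C_0=\sum_{j<d}(e_{j+1}e_j^\top-e_je_{j+1}^\top).$$
Indeed, if $V$ is invariant, then so is $V^\perp$, and $C_1$ is nonzero on one of them. That subspace contains $e_1$ and $e_2$, and applying $C_0$ shows that it contains every $e_j$. For $d=1$, the idiosyncratic noise $C_1=1$, $A=-\frac12$ is ergodic.

*A non-ergodic noise fails on one fixed game.* Let $H$ be conserved and not a multiple of $I$. Let $h_-<h_+$ be its extreme eigenvalues, over both components, and let the pairs $P_1,P_2$ be the corresponding spectral projections.

Take $T=1$, $B_i=P_i$, $R_i=I$, and let $\rho,\beta,b,\gamma_l,\sigma_l$ vanish. Take $X_0=\xi_0^{x_1}+\xi_0^{x_2}$, where $\xi_0^{x_i}$ lies in the range of $P_i$ and has $L^2$-norm $2$. Then $X=X^1+X^2$, where $X^i$ starts from $\xi_0^{x_i}$ and is driven by $P_i\alpha_i$.

The nonnegative pair $H-h_-I$ is conserved and annihilates $P_1$. Hence $\mathbb E[X^1\cdot(H-h_-I)X^1]$ stays zero, and $X^1=P_1X^1$. Likewise $X^2=P_2X^2$.

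Put $r_i=\|P_iX_1\|_{L^2}$. By (1.4), $|r_i-2|\le\|\alpha_i\|$. Every value $r_i\ge0$ is reached, with equality, by $\alpha_i=(r_i/2-1)\xi^{x_i}$.

For $\{i,j\}=\{1,2\}$, define
$$F_i=\tfrac52\operatorname{dist}(X_1,K_i)^2,\qquad K_i=\{\theta\in L^2(\mathcal F_1):\|P_i\theta\|+2\|P_j\theta\|\le2\}.$$
The set $K_i$ is closed and convex, so (H2) holds with $\lambda_i=5$. The function defining $K_i$ is $\sqrt5$-Lipschitz, and therefore
$$J^i\ge\tfrac12(r_i-2)^2+\tfrac12\big((r_i+2r_j-2)^+\big)^2 .$$

Suppose that $r_1+r_2=2$ and $r_1\in[\frac12,\frac32]$. For fixed $r_j$, the right side is then minimal at $r_i$. The controls above achieve equality, because shrinking the two components of $X_1$ to norms $r_i-r_j/5$ and $3r_j/5$ gives a point of $K_i$. So each such $(r_1,r_2)$ yields an equilibrium, whatever $\kappa$ is.

Steps 3, 4 and 5 prove, in this order, the three parts of our main result.

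**Theorem 2.3.** *Assume (H1), and (H3) if $T=\infty$.*

*(a) Suppose that $\mathcal ES_1,\dots,\mathcal ES_n$ are proportional. For all costs satisfying (H2) and every*
$$\kappa\ge c(1+\Theta)^{3/2},$$
*the game has exactly one Nash equilibrium, and its state satisfies (2.11). Under (H3), the constant $c$ does not depend on $T\in(0,\infty]$.*

*(b) Suppose that they are not proportional. Then there is $\lambda<\infty$ such that, for every large $\kappa$, some convex quadratic functionals $F_i$ with $\lambda_i\le\lambda$ give no equilibrium, and others give infinitely many. These functionals may depend on $\kappa$.*

*(c) Case (a) holds for all $n$, $B_i$ and $R_i$ if and only if the noise is ergodic. Ergodic noises driven by one Brownian motion exist in every dimension. For a non-ergodic noise, there is a two-player game with fixed terminal costs that has a continuum of equilibria at every intensity.*

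**Remark 2.4.** If all the $W^k$ are common, the pair $(0,I)$ is conserved. A purely common noise is therefore never ergodic.

**Remark 2.5.** The intensity has to grow with the costs. A noise of fixed intensity can be absorbed into $b$ and $\sigma_l$, after which $\mathcal N=0$ and $\mathcal E$ is the identity. The theorem then says that all convex games with these dynamics are well posed if and only if the $S_i$ themselves are proportional.

## 3 Some extensions

### 3.1 The case without terminal costs: the optimal intensity

**Proposition 3.1.** *Assume (H1), (H2), and (H3) if $T=\infty$. Suppose that the noise is an irreducible rotation noise, that the $S_i$ are ordinary matrices, and that the $F_i$ depend only on the first component of $\mathcal H$. Then the game has exactly one equilibrium as soon as $\kappa\ge c(1+\Theta)^{3/4}$.*

*Proof.* By (2.13), $\mathcal ES_i=s_iI$ with $s_i\le|S_i|\le d\,s_i$. Consider two solutions of (2.1) whose right sides differ by $\Delta z$. Put
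$$g_i=\Delta\nabla F_i(X),\qquad g=\sum_is_ig_i,\qquad Y=L^*g,\qquad\Sigma=\sum_is_i\|g_i\|.$$
By (1.5) and the Cauchy-Schwarz inequality, $\langle g,\Delta X\rangle\ge\Sigma^2/\Theta$. Since $g$ has no terminal component, (2.7) gives $\|Y\|+\|U\|\le c\|Y\|^{1/2}\Sigma^{1/2}$.

Pair the difference of the two equations with $g$. By (2.8) and Young's inequality,
$$\begin{aligned}\frac{\Sigma^2}\Theta+\|Y\|^2&\le\Sigma\|\Delta z\|+\frac c\kappa\|Y\|^{1/2}\Sigma^{3/2}+\frac c{\kappa^2}\Sigma^2\\&\le\Sigma\|\Delta z\|+\|Y\|^2+c\kappa^{-4/3}\Sigma^2 .\end{aligned}$$
For the stated $\kappa$, this gives $\Sigma\le2\Theta\|\Delta z\|$. By (2.1), $\|\Delta X\|\le(1+c\Theta)\|\Delta z\|$, which proves uniqueness.

The same bound holds for the costs $\tau F_i$, for all $\tau\in[0,1]$. Suppose that (2.1) is solvable for every right side at some value of $\tau$. By this bound and the contraction principle, the same is true at all values within a fixed distance of $\tau$. Starting from $\tau=0$, we reach $\tau=1$. ∎

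### 3.2 The linear-quadratic case

In the rest of Section 3, the $W^k$ are idiosyncratic and
$$F_i(X)=\mathbb E\Big[\int_0^Te^{-\rho t}\big(\tfrac12X\cdot Q^iX+\ell^i\cdot X\big)dt+e^{-\rho T}\big(\tfrac12X_T\cdot G^iX_T+\theta^i\cdot X_T\big)\Big].\tag{3.1}$$
Here $(\ell^i,\theta^i)\in\mathcal H$. The pairs $Q^i$ and $G^i$ are symmetric, nonnegative and bounded by $\lambda_i$; the first is $\mathbb F^0$-progressive and the second is $\mathcal F_T^0$-measurable.

The Riccati system is the backward equation, in the filtration $\mathbb F^0$,
$$-d\Pi^i=\big[\kappa^2\mathcal N\Pi^i+\mathcal G^i(\Pi,\Gamma)\big]dt-\sum_l\Gamma_l^i\,dW^l,\qquad\Pi^i_T=G^i,\tag{3.2}$$
where $\Gamma^i_l=0$ for idiosyncratic $W^l$, and
$$\mathcal G^i=Q^i+\Pi^ib+(b^\top-\rho)\Pi^i+\sum_l\big(\sigma_l^\top(\Pi^i)^{[l]}\sigma_l+\Gamma^i_l\sigma_l+\sigma_l^\top\Gamma^i_l\big)-\Pi^i\sum_jS_j\Pi^j .$$
The pairs $\Pi^i$ are not symmetric in general. In the notation of [16], $\Pi^i$ corresponds to $(K^i+\pi^i,\Lambda^i+\hat\pi^i)$, where $K^i,\Lambda^i$ solve one-player problems. The question left open there is thus whether (3.2) has a bounded solution.

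**Lemma 3.2.** *Let $T<\infty$. Bounded solutions of (3.2) are unique. One exists on an interval ending at $T$ whose length depends only on $\kappa$ and on bounds for the coefficients and the terminal value. If one exists on $[0,T]$, the game has exactly one equilibrium, and it has the form*
$$\alpha_i=-R_i^{-1}B_i^\top(\Pi^iX+\eta^i).$$
*The process $\eta$ does not depend on $X_0$, and vanishes when $\beta,\gamma_l,\ell^i,\theta^i$ do.*

*Proof.* Truncating the quadratic term makes (3.2) Lipschitz, which gives uniqueness. Itô's formula for the squared norm bounds the truncated solution, and shows that the truncation is inactive on a short interval.

For a bounded solution, the same formula bounds $\mathbb E[\int_\tau^T|\Gamma|^2dt\mid\mathcal F_\tau]$ uniformly over stopping times $\tau$. Hence $\Gamma X\in L^2$ whenever $\mathbb E\sup_t|X_t|^2<\infty$.

We may assume that $\beta=\gamma_l=0$, by subtracting their contribution from $X$ and changing $\ell^i,\theta^i$. By Lemma 2.1, equilibria correspond to solutions of (1.1) with $\sum_jB_j\alpha_j=-\sum_jS_jY^j$, where $Y^i$ solves (2.4) with data $(Q^iX+\ell^i,\,G^iX_T+\theta^i)$.

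Put $\eta^i=Y^i-\Pi^iX$. By Itô's formula and (3.2), the equations for the $Y^i$ hold if and only if each $\eta^i$ solves (2.4) with data
$$\Big(\ell^i-\Pi^i\sum_jS_j\eta^j,\ \theta^i\Big).$$
This Lipschitz backward system does not involve $X$, so it determines $\eta$. The state then solves a linear forward equation with bounded coefficients. ∎

**Theorem 3.3.** *Assume the hypotheses of Theorem 2.3(a), including the bound on $\kappa$, with idiosyncratic $W^k$ and costs (3.1).*

*(a) If $T<\infty$, then (3.2) has a unique bounded solution on $[0,T]$, and $|\Pi^i|\le c\lambda_i(1+\sqrt\Theta)$.*

*(b) Let $T=\infty$ and let $b,\sigma_l,Q^i$ be constant. The solution $\Pi(\tau)$ of (3.2) with zero terminal value and time to go $\tau$ converges, as $\tau\to\infty$, to a solution of*
$$\kappa^2\mathcal N\Pi^i+\mathcal G^i(\Pi,0)=0 .$$
*When the affine terms vanish, the feedback $\alpha_i=-R_i^{-1}B_i^\top\Pi^iX$ is admissible and is the unique equilibrium.*

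*Proof.* (a) Suppose that a bounded solution exists on $[t,T]$. Start the game at time $t$ from $X_t\in L^2(\mathcal F_t)$, with zero affine terms. Lemma 3.2 gives $Y^i_t=\Pi^i_tX_t$. Steps 2 and 3 apply on $[t,T]$ with the same constants, so (2.7) and (2.10) yield
$$\mathbb E|\Pi^i_tX_t|^2\le c\lambda_i^2(1+\Theta)\,\mathbb E|X_t|^2 .$$
Choosing $X_t=\mathbf 1_{\Omega_0}(\varepsilon x'+x'')$ with $\Omega_0\in\mathcal F^0_t$ gives the stated bound at time $t$. The local solution can therefore be continued, by steps of fixed length, to all of $[0,T]$.

(b) Take zero affine terms. Let $X$ be the equilibrium state, and let $X^\tau$ be the one for the weights $Q^i\mathbf 1_{[0,\tau]}$. The process $X$ solves the equation (2.1) of $X^\tau$, up to the error
$$\sum_iLS_iL^*\big(Q^iX\mathbf 1_{(\tau,\infty)}\big),$$
which tends to zero. By (2.10), $X^\tau\to X$ in $L^2$.

By (2.7), the adjoint processes $Y^{\tau,i}$ converge to $Y^i$ in $L^2$, and their initial values $\Pi^i(\tau)X_0$ converge as well. Since $X_0=\varepsilon x'+x''$ is arbitrary, $\Pi(\tau)$ has a limit $\Pi$. This limit is a stationary point of the autonomous differential equation. Passing to the limit in $Y^{\tau,i}_t=\Pi^i(\tau-t)X^\tau_t$ gives $Y^i=\Pi^iX$. ∎

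### 3.3 The case of random control coefficients

In (3.1), the weights do not depend on the $W^k$, so the noise averages them too. This leads to a weaker condition on the noise, and allows random control coefficients.

Consider a rotation noise with $C_0=0$. The space $\mathbb R^d$ is an orthogonal sum of subspaces that are irreducible under the $C_k$. The noise is *multiplicity-free* if no two of them are isomorphic as representations. For a single matrix $C_1$, this means that its complex eigenvalues are simple.

In this subsection, an *LQ game* is a game (1.1), (1.2), (3.1) with $T<\infty$, in which $B_i,R_i,R_i^{-1}$ may be any bounded $\mathbb F^0$-progressive pairs, with $R_i$ symmetric positive definite. Lemmas 2.1 and 3.2 remain valid, with the same proofs. In the rest of Section 3, constants may depend on all the data except $\kappa$.

**Theorem 3.4.** *For an idiosyncratic rotation noise with $C_0=0$, the following are equivalent.*

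*(i) The noise is multiplicity-free.*

*(ii) For every LQ game, (3.2) has a bounded solution for all large $\kappa$.*

*(iii) Every LQ game has exactly one equilibrium for all large $\kappa$.*

*Proof.* Lemma 3.2 shows that (ii) implies (iii).

**(iii) implies (i).** Suppose that two orthogonal irreducible subspaces $V_1,V_2$ are isomorphic. Identify them by an isometry that commutes with the $C_k$, and write $X^i$ for the component of $X$ in $V_i$.

Take $T=1$, $X_0=0$, $R_i=I$, and let $B_i$ be the projection onto $V_i$. Let $\rho,\beta,b,\gamma_l,\sigma_l$ vanish, and put $F_i=\frac12\mathbb E|X^i_1-2X^j_1|^2$.

For any trajectory $\xi$ of the noise in $V_1$, the controls $\alpha_1=\alpha_2=\xi$ give $X^i_t=t\xi_t$. By (2.5), the $V_i$-component of $Y^i$ is $-\xi$. So this profile is an equilibrium, and uniqueness fails for every $\kappa$.

**(i) implies (ii).** We solve an averaged system, and then compare it with (3.2).

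*The averaging map.* Equip all pairs, symmetric or not, with the Euclidean norm $(|M'|_F^2+|M''-M'|_F^2)^{1/2}$, which we use until the end of this proof. In the coordinates $(M',D)$, with $D=M''-M'$, the generator is
$$\mathcal N:(M',D)\longmapsto\Big(\tfrac12\sum_k[[M',C_k],C_k],\ AD+DA\Big).$$
It is self-adjoint and nonpositive. So $\mathcal E$ extends to the orthogonal projection onto its kernel, and $\mathcal N\le-g(\mathrm{Id}-\mathcal E)$ for some $g>0$.

Let $p_0$ be the projection onto $\bigcap_k\ker C_k$. Let $\langle M'\rangle$ be the Frobenius projection of $M'$ onto the matrices that commute with all the $C_k$. Then
$$\mathcal EM=\big(\langle M'\rangle,\ (I-p_0)\langle M'\rangle+p_0M''p_0\big).$$
This formula shows that $\mathcal E(HM\tilde H)=H(\mathcal EM)\tilde H$ whenever $H,\tilde H\in\ker\mathcal N$.

By (i) and Schur's lemma, the conserved symmetric pairs are spanned by mutually orthogonal projections $P_a$ with sum $I$. These are the projections onto the nontrivial irreducible subspaces, together with $(p_0,0)$ and $(0,p_0)$ if $p_0\neq0$.

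*The averaged system.* Put $\Pi^{*i}=\sum_ap^i_aP_a$ and $\Gamma^{*i}_l=\sum_az^i_{al}P_a$. We claim that the equation with generator $\mathcal E\mathcal G^i$ and terminal value $\mathcal EG^i$ takes the form
$$-dp^i_a=\Big[q^i_a+\sum_{a'}m_{aa'}p^i_{a'}+\sum_l\nu_{al}z^i_{al}-p^i_a\sum_js_{ja}p^j_a\Big]dt-\sum_lz^i_{al}\,dW^l,\tag{3.3}$$
with bounded coefficients, where $q^i_a$, $s_{ja}$, $p^i_a(T)$ and the off-diagonal $m_{aa'}$ are nonnegative.

Indeed, for any pair $M$, the conserved pair $\mathcal E(P_aM+M^\top P_a)$ vanishes when compressed by $P_{a'}$ with $a'\ne a$. It is therefore a multiple of $P_a$. The quadratic term averages to $\Pi^{*i}\sum_j(\mathcal ES_j)\Pi^{*j}$. The signs follow because $\mathcal E$ preserves the order.

In the quadratic term of (3.3), replace each $p$ by $p^+\wedge\varrho$. The equation becomes Lipschitz. The modified product is nonnegative, and vanishes when $p^i_a\le0$. Writing $\mathbb E_t$ for conditioning on $\mathcal F^0_t$, Itô's formula for $|p|^2$ thus gives
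$$|p_t|^2+\mathbb E_t\int_t^T|z|^2ds\le c,$$
with $c$ independent of $\varrho$.

Next apply Itô's formula to $|p^-|^2=\sum_{i,a}((p^i_a)^-)^2$. The equation of $p^i_a$ contains only its own martingale integrand, so the signs above give $\mathbb E|p^-_t|^2\le c\int_t^T\mathbb E|p^-_s|^2ds$. Hence $p\ge0$. For large $\varrho$ we have solved (3.3).

*The comparison.* Define the residual and the terminal layer
$$\mathcal R=(\mathrm{Id}-\mathcal E)\,\mathcal G(\Pi^*,\Gamma^*),\qquad\Xi_t=e^{\kappa^2(T-t)\mathcal N}\,\mathbb E_t[(\mathrm{Id}-\mathcal E)G].$$
Then $\mathbb E_t\int_t^T|\mathcal R|^2ds\le c$ and $|\Xi_t|\le ce^{-g\kappa^2(T-t)}$. The martingale integrand $\Gamma^\Xi$ is that of a bounded martingale, damped by the same exponential. By the Cauchy-Schwarz inequality, for $\kappa\ge1$,
$$\mathbb E_t\int_t^T(|\Xi|+|\Gamma^\Xi|)\,ds\le c/\kappa .$$

Choose a ball, independent of $\kappa$, whose radius exceeds $|\Pi^*|+|\Xi|+1$. Truncate the quadratic term of $\mathcal G$ outside this ball, and call the resulting Lipschitz generator $\tilde{\mathcal G}$. Let $\Pi$ be the bounded solution of the truncated equation (3.2). The difference $\Delta=\Pi-\Pi^*-\Xi$ vanishes at $T$ and has generator
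$$\kappa^2\mathcal N\Delta+\mathcal R+\tilde{\mathcal G}(\Pi,\Gamma)-\tilde{\mathcal G}(\Pi^*,\Gamma^*).$$
Since $\mathcal E\mathcal R=0$, we have $2\langle\Delta,\kappa^2\mathcal N\Delta+\mathcal R\rangle\le|\mathcal R|^2/(2g\kappa^2)$. Itô's formula therefore gives
$$|\Delta_t|^2+\mathbb E_t\int_t^T|\Gamma^\Delta|^2ds\le\frac c{\kappa^2}+\frac c\kappa\|\Delta\|_\infty+c\,\mathbb E_t\int_t^T|\Delta|\big(|\Delta|+|\Gamma^\Delta|\big)ds .$$
By Young's inequality and Gronwall's lemma,
$$\|\Pi-\Pi^*-\Xi\|_\infty\le c/\kappa.\tag{3.4}$$
For large $\kappa$ the truncation is inactive, which proves (ii). ∎

### 3.4 The case of controlled volatility

Suppose that $T<\infty$, that there is no common noise, and that the second family consists of one Brownian motion $W^l$. Let its coefficient in (1.1) be $\gamma+\sigma X+\sum_jD_j\alpha_j$. All matrix coefficients, and the $R_j^{-1}$, are bounded deterministic functions of time. The Riccati system is now (3.2) with $\Gamma=0$ and
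$$\mathcal G^i=Q^i+\Pi^i\Big(b+\sum_jB_jK_j\Big)+(b^\top-\rho)\Pi^i+\sigma^\top(\Pi^i)^{[l]}v,$$
where the gains $K_j$ must solve
$$v=\sigma+\sum_jD_jK_j,\qquad R_jK_j+B_j^\top\Pi^j+D_j^\top(\Pi^j)^{[l]}v=0.\tag{3.5}$$

**Proposition 3.5.** *Suppose that the noise is an irreducible rotation noise with $C_0=0$, and that each $G^i$ is a nonnegative multiple of $I$. For all large $\kappa$, this Riccati system has a bounded solution on $[0,T]$, along which (3.5) has unique and bounded gains.*

*Proof.* Let $\Pi^j=p_jI$ with $p_j\ge0$. Eliminating the $K_j$ from (3.5) leaves an equation for $v$ with matrix $I+\sum_jp_jD_jR_j^{-1}D_j^\top\ge I$. So (3.5) is uniquely solvable, and $\mathcal G$ is Lipschitz, on a fixed neighbourhood of any bounded set of such points.

At these points, with $w_j=B_j^\top+D_j^\top v$, equations (3.5) give
$$\sum_jB_jK_j+\sigma^\top v=\sigma^\top\sigma-(v-\sigma)^\top(v-\sigma)-\sum_jp_jw_j^\top R_j^{-1}w_j .$$
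This pair is symmetric and at most $\sigma^\top\sigma$. By (2.13), the averaged system is
$$-\dot p_i=q_i+p_i\,m(t,p),\qquad q_i\ge0,\quad m\le c.$$
It has a bounded nonnegative solution on $[0,T]$.

Now repeat the comparison in the proof of Theorem 3.4, with $\Xi=0$. Take for $\tilde{\mathcal G}$ the composition of $\mathcal G$ with the projection onto a small ball around $\Pi^*_t$. Estimate (3.4) shows that this projection is inactive for large $\kappa$. ∎

Some restriction on the $G^i$ is unavoidable here, since (3.5) at time $T$ does not involve $\kappa$. For instance, it is singular when $D_j=e_j$, $R_j=1$, and the terminal costs are those of (4.1) below.

## 4 Example

Two players each control one coordinate of a planar state:
$$dX=\begin{pmatrix}\alpha_1\\\alpha_2\end{pmatrix}dt+\gamma\,d\tilde W+\kappa\begin{pmatrix}0&-1\\1&0\end{pmatrix}X\circ dW .$$
Both Brownian motions are idiosyncratic, $\gamma\in\mathbb R^2$ is constant, and $R_i=1$. The noise is irreducible, with $S_i=e_ie_i^\top$ and $\mathcal ES_i=I/2$.

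**Additive noise does not help.** Take $\rho=0$, $T<\infty$ and
$$F_i=\tfrac12\mathbb E(X^i_T-2X^j_T)^2,\qquad\{i,j\}=\{1,2\}.\tag{4.1}$$
Let $\kappa=0$. An equilibrium satisfies $\alpha_{i,t}=-\mathbb E[X^i_T-2X^j_T\mid\mathcal F_t]$. Put $s=X^1+X^2$ and $m_t=\mathbb E[s_T\mid\mathcal F_t]$. Then $ds=m\,dt+(\gamma_1+\gamma_2)\,d\tilde W$, so that $s_t=(1-T+t)m_t$.

The $\tilde W$-integrand of $m$ must therefore equal $(\gamma_1+\gamma_2)/(1-T+t)$. If $\gamma_1+\gamma_2\ne0$ and $T\ge1$, this is not square integrable. Hence there is no equilibrium, and by Lemma 3.2 the Riccati system has no bounded solution.

**Rotation noise does.** For every $T$ and all large $\kappa$, Theorem 2.3 gives a unique equilibrium. Solving (3.3) and using (3.4), we find that for $t<T$,
$$\Pi^i_t\longrightarrow\frac5{2+5(T-t)}\,I\qquad(\kappa\to\infty).$$
For $\gamma=0$, it follows that $\mathbb E|X_T|^2\to\big(\frac2{2+5T}\big)^2\mathbb E|X_0|^2$. The players thus keep an influence of order one on the state.

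**The exponent $3/4$ is optimal.** Take now $T=\infty$, $\rho=1$ and $\gamma=0$, and identify $\mathbb R^2$ with $\mathbb C$. Put $\nu=\kappa^{2/3}$, and define
$$d\zeta=-\nu\zeta\,dt+\mathrm i\,\nu^{-1/2}e^{-2\mathrm i\kappa W}dW,\quad\zeta_0=0,\qquad\tilde Y=e^{\mathrm i\kappa W},\qquad Y=\zeta\tilde Y .$$
These processes solve (2.5) with data $\tilde h=\tilde Y$ and $h=(1+\nu)Y$. They belong to $L^2$, so the boundary term in the duality formula tends to zero along a sequence of times. Hence $L^*\tilde h=\tilde Y$ and $L^*h=Y$.

Let $V=L(S_1-S_2)L^*$. By Lemma 2.2, $\|V\|=O(1/\kappa)$. Itô's formula for $|\zeta|^2$ and for $e^{2\mathrm i\kappa W}\zeta$ gives
$$w:=\|Y\|^2=\frac1{\nu(1+2\nu)}\sim\tfrac12\kappa^{-4/3},\qquad v:=\langle h,V\tilde h\rangle=-\frac{2\kappa\nu^{-1/2}}{1+\nu+2\kappa^2}\sim-\kappa^{-4/3}.$$
Moreover $\|\tilde Y\|=1$, $\langle Y,\tilde Y\rangle=0$, and $\|h\|$ is bounded.

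Take $h_1=\tilde h+h$ and $h_2=\tilde h-h$ in (2.12). In the basis $(1,1)$, $(1,-1)$, the matrix $\mathsf M$ becomes
$$\begin{pmatrix}1+v&\langle\tilde h,V\tilde h\rangle\\\langle h,Vh\rangle&w+v\end{pmatrix}.$$
Its trace tends to $1$, and its determinant is equivalent to $-\frac12\kappa^{-4/3}$. So it has a negative eigenvalue equivalent to $-\frac12\kappa^{-4/3}$.

For every large $\kappa$, Step 4 then provides convex costs with $\Theta=O(\kappa^{4/3})$ and no equilibrium. The exponent in Proposition 3.1 therefore cannot be lowered.

Finally, replacing a player by $N$ copies, each with cost $F_i/N$, does not change (2.1). For $n$ players with $|S_i|\le1$ and $\lambda_i\le1$, the intensity that this model requires in the worst case is thus of exact order $n^{3/4}$.
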